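# THE RANGE OF THE LOSS PROBABILITY IN A QUEUE WITH A RANDOM NUMBER OF WAITING PLACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the losses of an $M/GI/1$ queue with a random number of waiting places can vary when only the distribution of that number is given. The numbers of places offered to successive messages form a bounded stationary sequence independent of arrivals and services. Service times have a finite third moment. At critical load we prove a harmonic-mean lower bound for the loss probability, sharp up to a bounded number of places. We then take the distribution generated by a buffer of $N$ packets and by messages of bounded, nonconstant length. At critical load, the supremum and infimum of the mean number of messages processed per busy period differ by order $\sqrt{N\log N}$. We find them up to $O(1)$ and $O(\sqrt{N/\log N})$ respectively. The remainder $O(\log N)$ stated by Abramov can hold only for sequences that are almost fully correlated at all lags $o(N^2/\log^2N)$. When the load differs from 1 by order $\sqrt{\log N/N}$, we find the extreme excess losses up to factors $N^{o(1)}$, assuming an exponential moment of the service time if the load is below 1. They exhibit a phase transition.

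## 1. Introduction

**1.1. The problem and earlier work.** Abramov [1] modelled a buffer receiving messages of random length by a queue in which the $i$th message is offered $\zeta_i$ waiting places. The sequence $\{\zeta_i\}$ is stationary and ergodic, and only its one-dimensional distribution is prescribed. According to [1, Section 2] and the survey [2, Section 7], the losses are the same as for the *frozen* sequence $\zeta_1=\zeta_2=\dots$. Asymptotic formulas with remainder are then derived from the theory of the $M/GI/1/n$ queue, which rests on results of Takács [18]. We show that this invariance fails, and we determine what the one-dimensional distribution does imply.

Independent $\zeta_i$ give a queue with balking, a model that goes back to Haight [7]. Exponential loss systems in Markovian environments are analyzed by Krenzler and Daduna [9], and a fluctuating number of servers by Luo and Williamson [11]. Burdzy, Kang and Ramanan [4] study reflection in a moving interval. The effect of the speed of the environment has mostly been studied for varying arrival or service rates, where slow variation is expected to be harmful. See Ross [14], Rolski [13], Antunes *et al* [3], and the recent counterexamples of Shmalo [15]. We know of no earlier sharp bounds over all stationary sequences of buffer sizes. At critical load, slow variation turns out to be essentially the *best* case.

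**1.2. The queueing model.** Messages arrive in a Poisson stream of rate $\lambda$ and are served in order by one server. The service time distribution is $B(x)$. Put $\varrho_j=\lambda^j\int x^j\,dB(x)$ and $\varrho=\varrho_1>0$. We assume $\varrho_3<\infty$ throughout.

Let $\{\zeta_i\}$ be a bounded stationary sequence of positive integers, independent of the arrival and service times. Write $\zeta$ for a generic term and $F(k)={\bf P}\{\zeta\le k\}$. Message $i$ finds $\xi_i$ messages in the system and is refused if $\xi_i>\zeta_i$. We set $\xi_1=0$ and define
$$
\ell=\lim_{n\to\infty}\frac1n\sum_{i=1}^n{\bf P}\{\xi_i>\zeta_i\},\qquad q=1-\varrho(1-\ell),\qquad \overline P=\frac{1-\ell}{q}.
$$
Section 2 shows that the limit exists and that $q$ is the fraction of messages finding the system empty. Thus $\overline P$ is the mean number of processed messages per busy period. For independent $\zeta_i$ the system is regenerative, and $\overline P$ is the ordinary expectation, denoted ${\bf E}P_\zeta$ in [1]. If messages are also corrupted independently with probability $p$, the loss probability is $\Pi=p+(1-p)\ell$.

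The distribution used in [1] is that of
$$
\zeta(N)=\max\{n:\nu_1+\dots+\nu_n\le N\}.
$$
Here the message lengths $\nu_i$ are independent, identically distributed, bounded positive integers with mean $\mu$. We assume that their variance $\sigma^2$ is positive, and put
$$
m=N/\mu,\qquad s=\sigma\sqrt{N/\mu^3}.
$$
The symbols $\inf$ and $\sup$ refer to all stationary ergodic sequences as above whose terms are distributed as $\zeta(N)$.

This is the model of [1, Section 1.2], with the independence of $\{\zeta_i\}$ made explicit. We do not treat a buffer whose free space is computed from the lengths of the messages actually stored.

**1.3. The method.** Given $\{\zeta_i\}$, the queue at the beginnings of services is a two-dimensional random walk, perturbed by refusals and idle periods. Our main tool is a quadratic estimate for its occupation measure. It is suggested by the fact that symmetrizing a Markov chain cannot increase its capacities (see Gaudillière and Landim [5]). We also use a sample path comparison in the manner of Sonderman [17], level crossings, and a dual walk in the spirit of Siegmund [16].

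**1.4. What is proved?** For $\varrho=1$ and every distribution of $\zeta$,
$$
\ell\ \ge\ \frac{\varrho_2}{2}\,{\bf E}\frac1{\zeta+C},
$$
where $C$ depends only on $\lambda$ and $B$ (Theorem 4.1). For $\varrho=1$ and $\zeta=\zeta(N)$, Theorem 4.3 gives
$$
\sup\overline P=\frac{2m}{\varrho_2}+O(1),\qquad
\inf\overline P=\frac2{\varrho_2}\Big(m-s\sqrt{\log N-2\log\log N}\Big)+O\Big(\sqrt{\frac N{\log N}}\Big).
$$
Theorem 4.4 bounds the distance of any sequence from the supremum from below in terms of its correlations. Section 5 finds the range for fixed $\varrho>1$, and for $|\varrho-1|$ of order $\sqrt{\log N/N}$ (with an exponential moment if $\varrho<1$). In the latter case, once the overload passes a threshold, neither the frozen nor the independent sequence is extremal.

**1.5. Consequences for the results of [1].** The leading term (4.2) of [1] is correct for every sequence considered here. The remainders $O(\log N)$ in its Theorem 4.2 and $O(\log N/N^2)$ in its Theorem 5.2 are false for independent $\zeta_i$. The best remainders valid for all sequences have orders $\sqrt{N\log N}$ and $\sqrt{\log N}/N^{3/2}$. For $\varrho>1$, formula (4.3) of [1] has the order of $\inf\overline P$, and for independent $\zeta_i$ it is too small by an exponential factor. The step that fails is the assertion (2.3)–(2.5) of [1].

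**1.6. Plan of the paper.** Section 2 derives balance equations, and Section 3 collects auxiliary estimates. Section 4 treats critical load, and Section 5 the other loads.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\lambda$ and $B$, and also on the distribution of $\nu_1$ when $\zeta=\zeta(N)$. We write $x\asymp y$ for $cy\le x\le Cy$.

## 2. Characteristics of the system in the stationary regime

Let $A$ be the number of arrivals during one service. Put $\pi_k={\bf P}\{A=k\}>0$, $\pi(z)={\bf E}z^A$ and $M=1/(1-\pi_0)$. Then ${\bf E}A=\varrho$, ${\bf E}A(A-1)=\varrho_2$ and ${\bf E}A^3<\infty$. Let $\mathcal Z$ denote the whole sequence $\{\zeta_i\}$, extended to all integers $i$.

A service has *level* $y$ and *index* $i$ if, at its beginning, $y$ other messages are waiting and message $i$ is the latest to have arrived. Given $\mathcal Z$ and the earlier history, the number of arrivals during the service is distributed as $A$. At most one service of index $i$ contains an arrival. Hence, given $\mathcal Z$, the expected number of services of index $i$ is at most $M$. It follows that, for the service in progress just after any given arrival,
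$$
{\bf E}[\text{number of further arrivals during this service}\mid\mathcal Z]\le M\sum_{j\ge0}{\bf E}(A-j)^+\le C. \tag{2.1}
$$

**Lemma 2.1.** *The limit $\ell$ exists and is an affine function of the law of $\mathcal Z$. It does not increase when the $\zeta_i$ are increased. For a given distribution of $\zeta$, its infimum and supremum over ergodic sequences equal those over all stationary sequences.*

**Proof.** Let $t_i$ be the arrival times. Let the $n$th accepted message have number $j_n$, service time $S_n$ and departure time $d_n$. Then
$$
j_n=\min\{i>j_{n-1}:d_{n-1-\zeta_i}\le t_i\},\qquad d_n=\max(d_{n-1},t_{j_n})+S_n.
$$
For $n\le0$, the $d_n$ are the departure times of messages initially present, or $-\infty$. By induction, $j_n$ and $d_n$ are nonincreasing in the $\zeta_i$ and are smallest for an empty initial state. The same therefore holds for the number of refusals among the first $n$ messages.

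Let $\Lambda_n$ be the expectation of this number for an empty initial state. We claim that
$$
\Lambda_n+\Lambda_{n'}\le\Lambda_{n+n'}\le\Lambda_n+\Lambda_{n'}+C^*,
$$
where $C^*$ depends only on $\lambda$, $B$ and an upper bound $K$ for $\zeta$. The left inequality is the comparison just made. For the right one, consider the first message after the $n$th that finds the system empty. Any $K$ consecutive services without arrivals empty the system. So, by (2.1) and Wald's identity, this message comes after at most $C^*$ arrivals on average. From then on the expected number of refusals is at most that of a system started empty at message $n+1$.

Thus $\ell=\lim\Lambda_n/n$ exists, and $|\ell-\Lambda_n/n|\le C^*/n$. Since $\Lambda_n$ is linear in the law of $(\zeta_1,\dots,\zeta_n)$, the function $\ell$ is affine and weakly continuous.

Finally, at each index, with probability $\varepsilon$, restart the sequence from an independent copy. The resulting sequence is stationary and mixing, and it has the same one-dimensional distribution. It converges weakly to the original sequence as $\varepsilon\to0$. ∎

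The pairs $(\zeta_i,\xi_i)$ take finitely many values. Hence the Cesàro averages of the shifts of their law have a stationary limit point, with which we work from now on. For it, ${\bf P}\{\xi_0>\zeta_0\}=\ell$.

The services of index $i$ can be read off from $\zeta_i,\xi_i,\xi_{i+1}$. The conditional distribution of $A$ described above is therefore expressed by linear identities between probabilities of cylinder events, and it persists in the limit. For the same reason, if $\{\zeta_i\}$ is independent or Markov, it keeps its transition law when the earlier history of the queue is added to the condition. The bound $M\sum_{k\ge j}{\bf P}\{A>k\}$ for the probability that the current service began more than $j$ indices ago also persists.

Let $g(y,i)$ be the expected number of services of level $y$ and index $i$, given $\mathcal Z$. It is zero for $y<0$. Put
$$
G(y,i)=\sum_{z\ge y}g(z,i),\quad \gamma(i)=G(0,i)\le M,\quad \eta(i)=\pi_0g(0,i),\quad r(i)={\bf P}\{\xi_i>\zeta_i\mid\mathcal Z\}.
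$$

Suppose that a service of level $z$ and index $i-k$ contains $k$ arrivals, of which $J$ are accepted. If $z=k=0$, the next service has level $0$ and index $i+1$. Otherwise it has level $z+J-1$ and index $i$. We say that the levels $z+J,\dots,z+k-1$ are *skipped* at index $i$. There are as many skipped levels as refusals. Moreover, for every message $j$ refused during this service,
$$
\text{each skipped level}\ \ge\ \xi_j-1\ \ge\ \zeta_j. \tag{2.2}
$$
Let $R(y,i)$ be the expected number of skips of level $y$ at index $i$, given $\mathcal Z$. We write $\bar g(y)$, $\bar G(y)$, $\bar R(y)$ for the unconditional expectations.

**Lemma 2.2.** *We have ${\bf E}\gamma(i)=1-\ell$, ${\bf E}\eta(i)={\bf P}\{\xi_0=0\}=q$ and $\sum_y\bar R(y)=\ell$. Furthermore,*
$$
\eta(i)+\sum_{k\ge0}{\bf P}\{A>k\}\gamma(i-k)=1, \tag{2.3}
$$
$$
G(y,i)+R(y,i)=\sum_{k\ge0}\pi_kG(y-k+1,i-k),\qquad y\ge1, \tag{2.4}
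$$
$$
M^{-1}G(\zeta_i,i-1)\le r(i)\le\sum_{j\ge1}{\bf P}\{A\ge j\}G(\zeta_i-j+1,i-j), \tag{2.5}
$$
$$
R(y,i)\ge\pi_1g(y,i-1){\bf I}\{y\ge\zeta_i\},\qquad
\sum_yR(y,i)\le\sum_k\pi_k\sum_{j=1}^kG(\zeta_{i-k+j}-j+1,i-k). \tag{2.6}
$$

**Proof.** Message $i+1$ either finds the system empty or arrives during a service of some index $i-k$. This gives (2.3). The numbers of services and of accepted messages differ by a bounded amount, so ${\bf E}\gamma(i)=1-\ell$. Then (2.3) gives ${\bf E}\eta(i)=q$. Counting refusals gives $\sum\bar R(y)=\ell$.

The right side of (2.4) counts the services with $z+k-1\ge y$. Each of them either skips $y$ or is followed by a service of level at least $y$, and not both.

The $j$th arrival during a service of level $z$ finds at most $z+j$ messages, and the first finds exactly $z+1$. This gives (2.5) and (2.6). ∎

Define $u_0=1$ and
$$
\pi_0u_y=\sum_{z=0}^{y-1}u_z{\bf P}\{A>y-z\},\qquad Q_k=\frac1{\pi_0}\sum_{y<k}u_y. \tag{2.7}
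$$
Let $q_k$ and $\ell_k$ be the values of $q$ and $\ell$ for $\zeta_i\equiv k$. For $\varrho>1$, let $\varphi$ be the root of $\pi(z)=z$ in $(0,1)$.

**Lemma 2.3.** *We have $q_k=1/(1+\varrho Q_k)$ and $\ell_k=1-q_kQ_k$. For every stationary sequence,*
$$
\bar g(y)\le qu_y/\pi_0,\qquad {\bf P}\{\xi_0\le k\}\le q/q_k, \tag{2.8}
$$
$$
\sum_yy\bar R(y)=\frac{\varrho_2}2(1-\ell)\quad\text{if }\varrho=1,\qquad\quad
\sum_y\varphi^y\bar R(y)=q\quad\text{if }\varrho>1. \tag{2.9}
$$

**Proof.** The expectation of (2.4) is
$$
\pi_0\bar g(y)+\bar R(y)=\sum_{z<y}\bar g(z){\bf P}\{A>y-z\}.
$$
Induction gives the first inequality in (2.8). If $\zeta_i\equiv k$, it is an equality for $y<k$ by (2.2), and no higher level occurs. Hence $1-\ell_k=q_kQ_k$, which determines $q_k$.

A message with $1\le\xi_0\le k$ arrives during a service of level less than $k$. Therefore ${\bf P}\{\xi_0\le k\}\le q+\varrho qQ_k=q/q_k$.

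For any function $f$, multiply the expectation of (2.4) by $f(y)-f(y-1)$ and sum over $y\ge1$:
$$
\sum_y[f(y)-f(y-1)]\bar R(y)=\sum_z\bar g(z)\big[{\bf E}f((z+A-1)^+)-f(z)\big].
$$
If $\varrho=1$ and $f(y)=y^2$, the right side is $\varrho_2(1-\ell)-q$, and $q=\ell$. If $\varrho>1$ and $f(y)=\varphi^y$, it is $q(1-\varphi^{-1})$. This proves (2.9). ∎

## 3. Auxiliary results

Three situations occur below: $\varrho=1$; a fixed $\varrho>1$; and $\varrho\to1$, with $B$ fixed and $\lambda$ varying. In the third, constants are uniform for $\varrho$ near 1.

Whenever $\varrho<1$ we assume that $B$ has an exponential moment, and $\varphi$ denotes the root of $\pi(z)=z$ greater than 1. For $\varrho=1$ put $\varphi=1$. Let $\theta=|\log\varphi|$. In all cases
$$
\sum_{j\ge0}\varphi^j{\bf P}\{A>j\}=1. \tag{3.1}
$$
Comparing this with $\sum_j{\bf P}\{A>j\}=\varrho$ shows that $\theta\sim2|\varrho-1|/\varrho_2$ as $\varrho\to1$.

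**Lemma 3.1.** *We have $\gamma(i)\ge c$ and $c\le u_y\varphi^y\le1$. If $\varrho=1$, then $Q_k=2k/\varrho_2+O(1)$. If $\theta k\ge1$, then*
$$
q_k\asymp\theta e^{-\theta k}\quad(\varrho>1),\qquad\quad \ell_k\asymp\theta e^{-\theta k}\quad(\varrho<1). \tag{3.2}
$$

**Proof.** Choose $k_*$ so that the terms $k>k_*$ contribute at most $1/2$ to (2.3). Since $\eta(i)\le\gamma(i)$ and $\gamma(i)\ge\pi_1\gamma(i-1)$, the remaining terms contribute at most $C\gamma(i)$. Hence $\gamma(i)\ge c$.

By (3.1), $v_y=u_y\varphi^y$ is the renewal sequence of the probability distribution $f_j=\varphi^j{\bf P}\{A>j\}/\pi_0$, $j\ge1$. This distribution has a bounded second moment. We have $v_y\le1$, $v_y\ge f_1v_{y-1}$ and $\sum_{j\le y}v_{y-j}\sum_{l>j}f_l=1$. The same argument gives $v_y\ge c$.

The expected number of renewals in $[0,k)$ is $k$ divided by the mean step, plus $O(1)$, when the step has a second moment (Lorden [10]). For $\varrho=1$ the mean step is $\varrho_2/(2\pi_0)$, which gives the estimate of $Q_k$.

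For $\varrho>1$ we have $Q_k\asymp e^{\theta k}/\theta$. For $\varrho<1$, (2.7) gives $Q_\infty=1/(1-\varrho)$, so that
$$
1-(1-\varrho)Q_k\asymp e^{-\theta k},\qquad k\ge1. \tag{3.3}
$$
Also $q_k\asymp\theta$ for $\theta k\ge1$, and $\ell_k=q_k[1-(1-\varrho)Q_k]$. This proves (3.2). ∎

**Lemma 3.2.** *If $\zeta\le K$, then for all $y\le K$*
$$
G(y,i)\le M\frac{K-y}K\quad(\varrho=1),\qquad\quad G(y,i)\le M\frac{\varphi^{-y}-\varphi^{-K}}{1-\varphi^{-K}}\quad(\varrho<1). \tag{3.4}
$$
*If $\varrho<1$, then for $y\ge1$ there are random variables $V(y,i)\ge0$ such that*
$$
G(y,i)+V(y,i)\ge ce^{-\theta y},\qquad {\bf E}V(y,i)\le\frac{\ell}{1-\varrho}. \tag{3.5}
$$

**Proof.** Run a random walk from $(y,i)$ with steps $(1-A,-A)$, independently of $\mathcal Z$. Stop it when its first coordinate $Y$ becomes nonpositive. By (2.4), $G$ is a submartingale along the walk.

The coordinate $Y$ cannot jump upwards over $K$, and $G(K,\cdot)=0$. So $G(y,i)$ is at most $M$ times the probability of stopping before $K$ is reached. Optional stopping of $K-Y$, or of $\varphi^{-Y}-\varphi^{-K}$, gives (3.4).

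Let $V(y,i)$ be the expected sum of $R$ along the walk before it stops, given $\mathcal Z$. Iterating (2.4) and using $\gamma\ge c$ shows that $G+V$ is at least $c$ times the probability of ever stopping. This is the probability that the supremum of a random walk with steps $A-1$ is at least $y$. That supremum has the stationary distribution of the chain $z\mapsto(z+A-1)^+$, which is proportional to $u_z$. So the probability equals $1-(1-\varrho)Q_y$, and (3.3) applies.

The unstopped $Y$ visits every level above its starting point equally often on average, and lower levels no more often. By the renewal theorem this average is $1/(1-\varrho)$. Hence ${\bf E}V\le\sum_z\bar R(z)/(1-\varrho)$. ∎

**Lemma 3.3.** *Let $\varrho=1$ and $\tau(z)=\sum_k{\bf P}\{A>k\}z^k$, so that $\pi(z)-1=(z-1)\tau(z)$. Define $w(z)$ by*
$$
\sum_k\pi_k(k-1)(z^k-1)=w(z)(\pi(z)-1). \tag{3.6}
$$
*The Taylor coefficients $c_j$ of $1/\tau$, and those of $w$, satisfy $\sum_j(1+j)|c_j|<\infty$.*

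**Proof.** Power series with this property form an algebra. By the weighted form of Wiener's lemma [6], an element without zeros in $|z|\le1$ is invertible in it. The series $\tau$ is such an element, because $\tau(1)=1$ and $|\pi(z)|<1$ elsewhere in the closed disc. Finally, $\tau(z)w(z)=\sum_j{\bf E}[A-1;A>j]z^j$ belongs to the algebra because ${\bf E}A^3<\infty$. ∎

**Lemma 3.4.** *For $\zeta=\zeta(N)$ and large $N$ we have $cN\le\zeta\le N$, ${\bf E}\zeta=m+O(1)$ and ${\bf Var}\,\zeta\asymp N$. With $\Phi$ the standard normal distribution function,*
$$
F(k)\sim\Phi\Big(\frac{k-m}s\Big)\ \text{ uniformly for }|k-m|\le s\log N,\qquad
{\bf P}\{|\zeta-m|\ge xs\}\le Ce^{-cx^2}\ \ (x\ge0). \tag{3.7}
$$

**Proof.** We have $F(k)={\bf P}\{\nu_1+\dots+\nu_{k+1}>N\}$. For $k=m-xs$ in the stated range, the standardized deviation of this sum is $x+O((1+x^2)/\sqrt N)$. By Cramér's theorem [12, Chapter VIII], a sum of $n$ bounded independent identically distributed variables has asymptotically normal tails at standardized deviations $o(n^{1/6})$. This gives the first relation. The second is Hoeffding's inequality [8]. Together they give the order of the variance, and Wald's identity gives the mean. ∎

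## 4. Bounds and asymptotic theorems at critical load

In this section $\varrho=1$. Then $q=\ell$, $\overline P=1/\ell-1$ and ${\bf Var}\,A=\varrho_2$. The first two theorems hold for any bounded distribution of $\zeta$, and the last two concern $\zeta(N)$.

**Theorem 4.1.** *There is a constant $C$, depending only on $\lambda$ and $B$, such that every stationary sequence satisfies*
$$
\ell\ge\frac{\varrho_2}2\,{\bf E}\frac1{\zeta+C}. \tag{4.1}
$$

The frozen sequence has $\ell={\bf E}(1+Q_\zeta)^{-1}$. By Lemma 3.1, only the value of $C$ in (4.1) can be improved.

**Proof.** Assume first that $\zeta\ge K_0$, where the constant $K_0\ge2$ is chosen below. Write $\|X\|=({\bf E}X^2)^{1/2}$. For $y\ge1$ put
$$
D_k(y,i)=G(y-k+1,i-k)-G(y,i),\qquad a_i=1/\zeta_i,\qquad \chi(y,i)=a_i{\bf I}\{y\le\zeta_i\}.
$$
Then $D_0=-g$, and (2.4) reads $\sum_k\pi_kD_k=R$. If the queue were uniformly spread below a slowly varying $\zeta_i$, then $D_k$ would be close to $(k-1)\chi$. We measure the deviation by the finite nonnegative quantity
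$$
\mathcal E=\sum_{y\ge1}\sum_k\pi_k\big\|D_k(y,0)-(k-1)\chi(y,0)\big\|^2+2\sum_{y\ge1}{\bf E}\,G(y,0)R(y,0).
$$
Let $\alpha=\|a_0\|$ and $\beta=\alpha+\sqrt{\mathcal E}$. We shall prove that
$$
\tfrac12\mathcal E\le2\ell-\varrho_2{\bf E}a_0+C\alpha^2. \tag{4.2}
$$

*Step 1. A quadratic identity.* Multiply $\sum_k\pi_kD_k=R$ by $2G$ and use $2GD_k=(G+D_k)^2-G^2-D_k^2$. Take expectations and sum over $y\ge1$. By stationarity the first two terms telescope. Since $\sum_{k\ge1}(k-1)\pi_k=\pi_0$, we obtain
$$
\sum_{y,k}\pi_k\|D_k(y,0)\|^2+2\sum_y{\bf E}\,G(y,0)R(y,0)=\pi_0{\bf E}[\gamma(0)^2-G(1,0)^2]\le2{\bf E}\,\gamma(0)\eta(0).
$$
Let $T$ be the shift $Tf(i)=f(i-1)$. By (2.3) and Lemma 3.3, $\gamma=1-\tau(T)^{-1}\eta$. Hence
$$
\|\gamma(0)-1\|\le C\|\eta(0)\|. \tag{4.3}
$$
Recall that ${\bf E}\eta(0)=\ell$, and note that $\sum_y\chi(y,0)^2=a_0$. Expanding the square in $\mathcal E$ gives
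$$
\mathcal E\le2\ell+C\|\eta(0)\|^2+\varrho_2{\bf E}a_0-2{\bf E}\,a_0U,\qquad U=\sum_k\pi_k(k-1)\sum_{y=1}^{\zeta_0}D_k(y,0). \tag{4.4}
$$

*Step 2. The lower boundary.* By (2.2), a service of level $y\le K_0-2$ cannot directly follow a service with a refusal. Thus for $0\le y\le K_0-2$,
$$
g(y,i)\le\sum_k\pi_kg(y-k+1,i-k)+{\bf I}\{y=0\}\,\pi_0g(0,i-1).
$$
Put $n_y=\|g(y,0)\|$. Take norms and sum over $y<x$, where $1\le x<K_0$. After rearrangement,
$$
\pi_0n_x\ge\sum_{z<x}n_z{\bf P}\{A>x-z\}.
$$
Comparison with (2.7) gives $n_x\ge u_xn_0\ge cn_0$. On the other hand, the terms $k=0$ of $\mathcal E$ give $\sum_{x=1}^{K_0-1}n_x^2\le2K_0\alpha^2+2\mathcal E/\pi_0$. Therefore
$$
\|\eta(0)\|^2\le C(\alpha^2+\mathcal E/K_0), \tag{4.5}
$$
with $C$ independent of $K_0$.

*Step 3. The upper boundary.* We have $G(y,0)=G(y,-1)-D_1(y,0)$, and
$$
2\sum_{y\ge\zeta_0}G(y,-1)g(y,-1)=G(\zeta_0,-1)^2+\sum_{y\ge\zeta_0}g(y,-1)^2.
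$$
Using $2D_1g\le D_1^2+g^2$, we get
$$
2\sum_{y\ge\zeta_0}G(y,0)g(y,-1)\ge G(\zeta_0,-1)^2-\sum_{y\ge1}D_1(y,0)^2.
$$
The first inequality of (2.6) now gives $\pi_1\|G(\zeta_0,-1)\|^2\le\mathcal E$.

A sum of squares over all levels dominates its term at a random level. So for any random level $Y$ and any fixed $i$ we have $\|g(Y,i)\|\le C\beta$; on the event $Y=0$ we use (4.5). Likewise $\|D_1(Y,i)\|\le C\beta$ if $Y\ge1$. Move from $(\zeta_0,-1)$ by unit steps, first in the index and then in the level. This gives, for all integers $l$ and $j$,
$$
\|G(\zeta_0-l,-j)\|\le C\beta(1+|l|+|j|). \tag{4.6}
$$
By stationarity and the second inequality of (2.6), it follows that
$$
\Big\|\sum_yR(y,i)\Big\|\le C\beta. \tag{4.7}
$$

*Step 4. The cross term.* Keep $\zeta_0$ fixed while $i$ varies, and put $Z(i)=\sum_{y=1}^{\zeta_0}G(y,i)$. Then
$$
\sum_{y=1}^{\zeta_0}D_k(y,\cdot)=(T^k-1)Z+T^kb_k, \tag{4.8}
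$$
where
$$
b_0(i)=-\gamma(i)+g(0,i)+G(\zeta_0+1,i),\qquad b_k(i)=(k-1)\gamma(i)-\sum_{l=0}^{k-2}G(\zeta_0-l,i)\quad(k\ge1).
$$
By (4.3), (4.5) and (4.6), for $j\ge0$,
$$
\|b_k(-j)-(k-1)\|\le C\beta(1+k)(1+k+j). \tag{4.9}
$$

The sum $Z$ is large, but the balance equation eliminates it. Put $R^*(i)=\sum_{y=1}^{\zeta_0}R(y,i)$. Averaging (4.8) with the weights $\pi_k$ gives
$$
(\pi(T)-1)Z=R^*-\sum_k\pi_kT^kb_k.
$$
Now sum (4.8) with the weights $\pi_k(k-1)$ and apply (3.6):
$$
U=\Big[w(T)R^*+\sum_k\pi_k\big(k-1-w(T)\big)T^kb_k\Big](0).
$$
If $R^*$ is replaced by $0$ and $b_k$ by $k-1$, the right side becomes $\varrho_2$. By (4.7), (4.9), Lemma 3.3 and ${\bf E}A^3<\infty$, this replacement changes it by at most $C\beta$ in norm. Hence ${\bf E}\,a_0U\ge\varrho_2{\bf E}a_0-C\alpha\beta$.

Substituting this and (4.5) into (4.4), we find
$$
\mathcal E\le2\ell-\varrho_2{\bf E}a_0+C\big(\alpha^2+\alpha\sqrt{\mathcal E}+\mathcal E/K_0\big).
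$$
Choose $K_0\ge4C$ and use $C\alpha\sqrt{\mathcal E}\le\mathcal E/4+C^2\alpha^2$. This proves (4.2).

In particular, $\ell\ge\frac{\varrho_2}2{\bf E}(\zeta^{-1}-C_1\zeta^{-2})$ for some constant $C_1$, whenever $\zeta\ge K_0$. For $x\ge2C_1$ we have $x^{-1}-C_1x^{-2}\ge(x+2C_1)^{-1}$. Given an arbitrary sequence, add a fixed integer $K\ge\max(K_0,2C_1)$ to all its terms. By Lemma 2.1 this does not increase $\ell$, and (4.1) follows with $C=K+2C_1$. ∎

**Theorem 4.2.** *For every stationary sequence and every integer $K\ge1$,*
$$
\overline P\ge\frac{2K}{\varrho_2}-C\,{\bf E}[((K-\zeta)^+)^2]. \tag{4.10}
$$
*If the $\zeta_i$ are independent and $F(K)>0$, then*
$$
\overline P\le\frac{2K}{\varrho_2}+\frac1{F(K)}+C. \tag{4.11}
$$

**Proof.** For (4.10), Lemma 2.1 allows us to replace $\zeta_i$ by $\min(\zeta_i,K)$. Then $\ell\ge\ell_K\ge c/K$. By (2.5) and (3.4), $r(0)\le C(K-\zeta_0+1)/K$. Relations (2.9) and (2.2) give
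$$
\frac{\varrho_2}2(1-\ell)\ge{\bf E}\,\zeta_0r(0)=K\ell-{\bf E}(K-\zeta_0)r(0)\ge K\ell-\frac CK{\bf E}(K-\zeta_0)^2.
$$
Division by $\ell$ proves (4.10).

In the independent case $\xi_0$ and $\zeta_0$ are independent, so
$$
\ell\ge F(K){\bf P}\{\xi_0>K\}. \tag{4.12}
$$
Together with (2.8), this gives $1\le\ell(1+Q_K)+\ell/F(K)$. Lemma 3.1 completes the proof. ∎

**Example.** Let $\zeta$ equal $n$ or $2n$ with equal probabilities. Up to $O(1)$, the infimum of $\varrho_2\overline P/2$ is $n$ and its supremum is $4n/3$, whereas ${\bf E}\zeta=3n/2$.

**Theorem 4.3.** *Let $\zeta=\zeta(N)$. As $N\to\infty$,*
$$
\sup\overline P=\frac{2m}{\varrho_2}+O(1), \tag{4.13}
$$
$$
\inf\overline P=\frac2{\varrho_2}\Big(m-s\sqrt{\log N-2\log\log N}\Big)+O\Big(\sqrt{\frac N{\log N}}\Big). \tag{4.14}
$$
*The right side of (4.14) is also the value of $\overline P$ for independent $\zeta_i$. Consequently,*
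$$
\inf\ell=\frac{\varrho_2}{2m}+O\Big(\frac1{N^2}\Big),\qquad
\sup\ell=\frac{\varrho_2}{2m}+(1+o(1))\frac{\varrho_2\,\sigma\sqrt{\mu\log N}}{2N^{3/2}}.
$$

**Proof.** Theorem 4.1 and Jensen's inequality give the upper bound in (4.13). By Lemma 3.4,
$$
{\bf E}\frac1\zeta=\frac1m-\frac{{\bf E}\zeta-m}{m^2}+{\bf E}\frac{(\zeta-m)^2}{m^2\zeta}=\frac1m+O(N^{-2}).
$$
So the frozen sequence has $\ell=\varrho_2/(2m)+O(N^{-2})$. By Lemma 2.1, ergodic sequences approach this value.

Put $x=\sqrt{\log N-2\log\log N}$ and $K=\lfloor m-xs\rfloor$. Then $e^{-x^2/2}=N^{-1/2}\log N$. By (3.7), $1/F(K)\asymp\sqrt{N/\log N}$, and
$$
{\bf E}[((K-\zeta)^+)^2]\le Cs^2\int_0^\infty v\,\frac{e^{-x^2/2-xv}}x\,dv+o(1)\le C\sqrt{\frac N{\log N}}.
$$
Now apply the two parts of Theorem 4.2. ∎

The next theorem shows that a large remainder is not peculiar to independent sequences.

**Theorem 4.4.** *Let $\zeta=\zeta(N)$ with $N$ large. For every stationary sequence and every lag $1\le L\le N^2$,*
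$$
\frac2{\varrho_2}{\bf E}\zeta-\overline P\ \ge\ c\,\frac{N\,[1-{\rm corr}(\zeta_0,\zeta_L)]}{\sqrt L+\sqrt N\log N}-C. \tag{4.15}
$$
*In particular, if $\overline P=2{\bf E}\zeta/\varrho_2+O(\log N)$, then ${\rm corr}(\zeta_0,\zeta_L)\to1$ whenever $L=o(N^2/\log^2N)$.*

**Proof.** We keep the notation of the proof of Theorem 4.1. Let $\delta$ be the left side of (4.15). By that theorem, $\delta\ge-C$. We have $\alpha\asymp1/N$, $\ell\le C/N$ and
$$
2\ell-\varrho_2{\bf E}a_0\le2\ell-\frac{\varrho_2}{{\bf E}\zeta}=\frac{\varrho_2\ell}{{\bf E}\zeta}(\delta-1).
$$
Hence (4.2) gives
$$
N^{-2}\le\beta^2\le C(1+\delta^+)N^{-2}. \tag{4.16}
$$

Choose $W\asymp\sqrt L+\sqrt N\log N$ with $W\le m/4$. By (3.7), the event $|\zeta_i-m|\ge W$ has probability smaller than any negative power of $N$. We call it exceptional. Its contributions below are absorbed by the stated bounds, because $\beta\ge1/N$.

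Let $\psi$ be a probability distribution on the integers of $[m-2W,m-W]$ with $|\psi(y+1)-\psi(y)|\le CW^{-2}$ for all $y$. A triangular distribution will do. Denote its mean by $y_*\ge m/2$, and put
$$
X(i)=\sum_y\psi(y)G(y,i),\qquad h(i)=\sum_y\psi(y)g(y,i).
$$
We show that $X(i)$ follows $\zeta_i$, and then that it changes slowly.

Outside the exceptional event, for $y$ in the support of $\psi$,
$$
G(y,i)=1-ya_i+G(\zeta_i,i)+\sum_{z=y}^{\zeta_i-1}[g(z,i)-\chi(z,i)].
$$
The last sum has at most $3W$ terms. By (4.6) and the Cauchy–Schwarz inequality,
$$
\|X(i)-1+y_*a_i\|\le C\beta\sqrt W. \tag{4.17}
$$

Next, we claim that for $l\ge1$
$$
\Big\|\sum_y[\psi(y+l)-\psi(y)]g(y,i)\Big\|\le C\beta l^2W^{-3/2}. \tag{4.18}
$$
For $l>W$ this follows from $\|g(y,i)\|\le C\beta$. For $l\le W$ the weights are supported in $[1,m-W]$, have sum zero, and have Euclidean norm at most $ClW^{-3/2}$. Outside the exceptional event we may therefore replace $g$ by $g-\chi$ and apply the Cauchy–Schwarz inequality.

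By (2.2), for $y\le m-W$,
$$
R(y,i)\le M\sum_k\pi_k\sum_{j=0}^{k-1}{\bf I}\{\zeta_{i-j}\le m-W\},
$$
whose norm is smaller than any negative power of $N$. Now average (2.4) with the weights $\psi(y)$. For $k\ge1$ use $G(y-k+1,\cdot)-G(y,\cdot)=\sum_{l=1}^{k-1}g(y-l,\cdot)$. By (4.18) and ${\bf E}A^3<\infty$,
$$
(\pi(T)-1)X+\sum_k\pi_k(k-1)T^kh=\varepsilon,\qquad \|\varepsilon(i)\|\le C\beta W^{-3/2}.
$$
Since $\sum_k\pi_k(k-1)=0$, Lemma 3.3 turns this into
$$
(T-1)\big(X+w(T)h\big)=\tau(T)^{-1}\varepsilon.
$$
Sum over $L$ consecutive indices and use $\|h(i)\|\le C\beta$. We get
$$
\|X(L)-X(0)\|\le C\beta(1+LW^{-3/2})\le C\beta\sqrt W.
$$

By (4.17), $y_*\|a_L-a_0\|\le C\beta\sqrt W$. Also $y_*|a_L-a_0|\ge c|\zeta_L-\zeta_0|/N$. With (4.16) this yields
$$
{\bf E}(\zeta_L-\zeta_0)^2\le CW(1+\delta^+).
$$
The left side equals $2[1-{\rm corr}(\zeta_0,\zeta_L)]{\bf Var}\,\zeta$, and (4.15) follows. ∎

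## 5. Asymptotic theorems for other values of the load

In this section $\zeta=\zeta(N)$. When $\varrho>1$, a fraction $1-1/\varrho$ of the messages is refused whatever the buffer. We therefore study the *excess loss*
$$
\Delta=\ell-(1-1/\varrho)^+.
$$
It equals $\ell$ for $\varrho<1$ and $q/\varrho$ for $\varrho>1$. The following lemma holds for any bounded distribution of $\zeta$.

**Lemma 5.1.** *Let $\varrho>1$. For every stationary sequence and every integer $K\ge1$,*
$$
q_K[F(K)-\ell]\le q\le\min\big\{{\bf E}\varphi^\zeta,\ \ell\varphi^K+{\bf E}[\varphi^\zeta;\zeta<K]\big\}. \tag{5.1}
$$
*For independent $\zeta_i$,*
$$
q\ge q_K\Big(1-\frac{\ell}{F(K)}\Big)\ \text{ if }F(K)>0,\qquad\quad q\le2\ell\varphi^K\ \text{ if }{\bf E}(K-\zeta)^+\le\frac{\pi_0}4. \tag{5.2}
$$

**Proof.** We have $F(K)\le\ell+{\bf P}\{\xi_0\le K\}$, so (2.8) gives the lower bound in (5.1). Inequality (4.12) holds at any load, and with (2.8) it gives the lower bound in (5.2).

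By (2.9) and (2.2),
$$
q\le{\bf E}[\varphi^{\xi_0-1};\xi_0>\zeta_0]. \tag{5.3}
$$
This implies the upper bound in (5.1).

Accepted messages that find $y+1$ messages alternate with departures that leave $y+1$ behind. Each such departure begins a service of level $y$. In the independent case, therefore,
$$
{\bf P}\{\xi_0=y+1\}(1-F(y))\le\bar g(y)\le q\varphi^{-y}/\pi_0.
$$
If $\sum_{y<K}F(y)={\bf E}(K-\zeta)^+\le\pi_0/4$, then (5.3) gives
$$
q\le\ell\varphi^K+\frac{2q}{\pi_0}\sum_{y<K}F(y)\le\ell\varphi^K+\frac q2. \qquad ∎
$$

At a fixed overload, the frozen and the independent sequences exchange their roles.

**Theorem 5.2.** *Let $\varrho>1$ be fixed. As $N\to\infty$,*
$$
\inf\overline P\asymp\frac1{{\bf E}\varphi^{\zeta}},\qquad \log\sup\overline P=\theta m+O\big(\sqrt{N\log N}\big).
$$
*The second expression is also the value of $\log\overline P$ for independent $\zeta_i$. That value of $\overline P$ exceeds $\inf\overline P$ by a factor of at least $e^{cN}$.*

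**Proof.** By (5.1), $q\le{\bf E}\varphi^\zeta\to0$. So $\ell\to1-1/\varrho$ and $\overline P\asymp1/q$. The frozen sequence has $q={\bf E}q_\zeta\asymp{\bf E}\varphi^\zeta$, and Lemma 2.1 gives the first relation.

For $K=\lceil m+Cs\rceil$ with $C$ large we have $F(K)-\ell\ge c$. Thus every sequence has $q\ge c\varphi^K$. For $K=\lfloor m-2s\sqrt{\log N}\rfloor$ we have ${\bf E}(K-\zeta)^+\to0$. Thus the independent sequence has $q\le2\varphi^K$.

Finally, Cramér's large deviation theorem gives $F(\lfloor m-\varepsilon N\rfloor)\ge e^{-C\varepsilon^2N}$ for small fixed $\varepsilon>0$ and large $N$. Hence ${\bf E}\varphi^\zeta\ge e^{-\theta m+(\theta\varepsilon-C\varepsilon^2)N}$, which proves the last assertion. ∎

The exchange takes place when $|\varrho-1|$ has order $\sqrt{\log N/N}$. By (3.2), a constant buffer of about $m$ places then has excess loss of order
$$
H=\theta e^{-\theta m}.
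$$

**Theorem 5.3.** *Let $B$ be fixed, and let $\lambda$ depend on $N$ so that $\varrho-1$ keeps one sign and*
$$
\frac{2|\varrho-1|\,s}{\varrho_2\sqrt{\log N}}\to t\in(0,\infty).
$$
*If $\varrho<1$, assume that $B$ has an exponential moment. Then $\inf\Delta$, $\sup\Delta$, and the values of $\Delta$ for the frozen and the independent sequences all have the form $HN^{\kappa+o(1)}$, with the following exponents $\kappa$.*

| | infimum | supremum | frozen | independent |
|---|---|---|---|---|
| $t\le1$, either sign | $t^2/2$ | $t$ | $t^2/2$ | $t$ |
| $t>1$, $\varrho<1$ | $t^2/2$ | $(t^2+1)/2$ | $t^2/2$ | $(t^2+1)/2$ |
| $t>1$, $\varrho>1$ | $t-1/2$ | $(t^2+1)/2$ | $t^2/2$ | $t$ |

**Proof.** Put $k_x=\lfloor m-xs\sqrt{\log N}\rfloor$. By (3.7), for fixed $x\ge0$,
$$
F(k_x)=N^{-x^2/2+o(1)},\qquad \theta e^{-\theta k_x}=HN^{tx+o(1)},\qquad \theta=N^{-1/2+o(1)}. \tag{5.4}
$$
Let $0\le x'<x''\le\infty$, with $k_\infty=-\infty$. Split the range into short intervals, and use the tail bound in (3.7) for large $x$. This gives
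$$
\theta\,{\bf E}[e^{-\theta\zeta};k_{x''}<\zeta\le k_{x'}]\le HN^{\max\{tx-x^2/2\,:\ x'\le x\le x''\}+o(1)}. \tag{5.5}
$$
The event $\zeta>k_0$ contributes at most $H$ to $\theta{\bf E}e^{-\theta\zeta}$. By (3.2), (5.4) and (5.5), the frozen sequence has $\Delta\asymp\theta{\bf E}e^{-\theta\zeta}=HN^{t^2/2+o(1)}$.

For $\varrho>1$, any sequence with $\zeta\ge cN$ has $q\le e^{-c\theta N}=o(\theta)$ by (5.1). Hence $\ell=O(\theta)$.

*Step 1. An upper bound for all sequences.* With $K=k_1$,
$$
\Delta\le C\big(\theta e^{-\theta K}+{\bf E}[e^{-\theta\zeta};\zeta<K]\big). \tag{5.6}
$$
For $\varrho>1$ this follows from (5.1). For $\varrho<1$, replace $\zeta_i$ by $\min(\zeta_i,K)$. Then (2.5), (3.4) and (3.1) give $r(0)\le C(\varphi^{-\min(\zeta_0,K)}-\varrho\varphi^{-K})$, which implies (5.6).

By (5.4) and (5.5), the right side of (5.6) has exponent at most $t$ for $t\le1$, and at most $(t^2+1)/2$ for $t>1$.

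*Step 2. The case $\varrho<1$.* Apply (3.5) at $(k,-1)$, multiply by ${\bf I}\{\zeta_0\le k\}$, and use (2.5). We obtain
$$
ce^{-\theta k}F(k)\le M\ell+\frac{\ell}{1-\varrho}\le\frac{C\ell}\theta.
$$
With $k=k_t$, this shows that every sequence has exponent at least $t^2/2$. The frozen sequence and Lemma 2.1 then give the infimum.

For independent $\zeta_i$, the services of index $-1$ are independent of $\zeta_0$. So (2.5) gives $F(k)\bar G(k)\le M\ell$. The expectation of (3.5) now yields
$$
\ell\ge ce^{-\theta k}\min\{\theta,F(k)\}.
$$
With $k=k_{\max(1,t)}$, this matches Step 1.

*Step 3. The case $\varrho>1$: the independent sequence and the infimum.* For $x<1$ we have $\ell=o(F(k_x))$. For $x>1$, (3.7) gives
$$
{\bf E}[m-\zeta;\zeta\le k_x]\to0. \tag{5.7}
$$
Apply (5.2) with $K=k_x$ and let $x$ tend to 1 from each side. The independent sequence has exponent $t$. By Step 1 this also gives the supremum for $t\le1$.

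By (5.1), every sequence has exponent at least $\sup_{0\le x<1}(tx-x^2/2)$. This is the stated value of the infimum. To attain it, we freeze the typical values and scatter the rare low ones.

Fix $x>1$. Let $\zeta'_i$ be independent copies of $\zeta$. Independently, let $\zeta^*$ have the law of $\zeta$ conditioned on $\zeta>k_x$. Put
$$
\zeta_i=\zeta'_i\ \text{ if }\zeta'_i\le k_x,\qquad\quad \zeta_i=\zeta^*\ \text{ otherwise}.
$$
This sequence has the required one-dimensional distribution. Given $\zeta^*$, its terms are independent. By (5.7), the upper bound in (5.2) applies conditionally with $K=\min(\zeta^*,k_0)$. Averaging over $\zeta^*$ and using (5.5), we get
$$
q\le HN^{\max\{tv-v^2/2\,:\ 0\le v\le x\}+o(1)}.
$$
Now apply Lemma 2.1 and let $x\downarrow1$.

*Step 4. The case $\varrho>1$, $t>1$: the supremum.* Put $k=k_t$, $d=\lceil1/\theta\rceil$ and $L=\lceil\sqrt N\log N\rceil$. Let $\{\zeta_i\}$ be the ergodic Markov chain that at each step is resampled from the law of $\zeta$ with probability $1/L$, and otherwise keeps its value. By (5.4), it suffices to prove that
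$$
q\ge\varphi^kF(k)N^{-o(1)}. \tag{5.8}
$$
If ${\bf P}\{\xi_0\le k+d\}\ge1/2$, then (2.8) and (3.2) give $q\ge c\theta\varphi^k$. Since $F(k)=o(\theta)$, (5.8) follows. So assume the contrary.

Given $\xi_0$, the event $\zeta_L\le m$ has probability at least $1/4$. If $\xi_0>m+40L$ and $\zeta_L\le m$, then either message $L$ is refused, or at least $40L$ services have indices in $[0,L)$. The expected number of such services is at most $L$. Therefore
$$
{\bf P}\{\xi_0>m+40L\}\le4(\ell+1/40)\le1/8
$$
for large $N$. It follows that the event
$$
\Omega_1=\{k+d<\xi_0\le m+40L,\ \zeta_{-1}>k\}
$$
has probability at least $1/3$.

Put $n=300L$ and
$$
\Omega_2=\{\zeta_{-1}>k,\ \zeta_0\le k,\dots,\zeta_n\le k\}.
$$
Then ${\bf P}(\Omega_2)\ge cF(k)/L$. On the event $\zeta_{-1}>k$, the conditional probability of $\Omega_2$ given $(\zeta_{-1},\xi_0)$ is constant. Hence ${\bf P}(\Omega_1\cap\Omega_2)\ge{\bf P}(\Omega_2)/3$.

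On $\Omega_1\cap\Omega_2$, none of the messages $0,\dots,n$ is accepted until the number in the system has fallen to $k$. This fall needs at most $41L$ service completions. Given $\mathcal Z$, the expected number of further arrivals during the current service and the next $41L$ services is at most $42L$, by (2.1). By Markov's inequality, this number reaches $n$ with conditional probability less than $1/6$.

So, with probability at least ${\bf P}(\Omega_2)/6$, the event $\Omega_2$ occurs and every $y\in[k,k+d)$ is the level of a service with index in $[0,n)$. Any $n$ consecutive shifts of $\Omega_2$ are disjoint. Stationarity and (2.6) therefore give
$$
\bar R(y)\ge\pi_1{\bf E}[g(y,-1);\zeta_0\le k]\ge\frac{\pi_1}6{\bf P}(\Omega_2),\qquad k\le y<k+d.
$$
By (2.9), $q\ge c\varphi^{k+d}F(k)\,d/L$. Since $\varphi^d\ge c$ and $d/L=N^{-o(1)}$, we obtain (5.8). ∎
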